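\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\students}{\mathcal{S}}
\newcommand{\schools}{\mathcal{C}}

\title{Stable Matching with Contingent Priorities:\\ A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In school choice with contingent priorities, a student can move up in a school's ranking when a sibling is assigned there. Rios, Bobbio, Carvalho and Torrico showed that deciding whether a stable matching exists is then NP-complete, even with two grade levels and families of at most two children. They did so for (i) absolute priorities with family-level tie-breakers and (ii) partial priorities with individual tie-breakers. We prove both theorems by one short reduction from the kernel problem in directed graphs. Each vertex and each arc becomes one school with three students, and a single two-case lemma describes every school. The instances have one seat per school and level and preference lists of length at most two. In case (i), all schools also share one lottery.
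\end{abstract}

\section{Introduction}\label{sec:intro}

Centralized school admissions rest on the theorem of \citet{GS62}: when schools rank students in a fixed order, a stable matching exists and can be found in polynomial time. Families with several applicants do not fit this setting well. A clearinghouse that wants to keep siblings together may favor one child at the school to which another is assigned, and the rankings then depend on the matching being computed.

\citet{RBCT24} model this situation through \emph{contingent priorities}. Under their \emph{absolute} rule, a favored student overtakes all students without priority. Under their \emph{partial} rule, the student only inherits the sibling's lottery number. Their main complexity theorem says that the existence of a stable matching under the absolute rule is NP-complete to decide, even with two levels, families of size at most two, and family-level tie-breakers. A companion theorem covers the partial rule with individual tie-breakers. These results are their reason for turning to integer programming.

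Our aims are (i) to give a proof of the main theorem that can be checked one school at a time, and (ii) to obtain the companion theorem from the same argument.

\subsection{Contributions}

\paragraph{A simpler proof.} The only earlier proof we know is that of \citet{RBCT24}; we refer throughout to their version of September 2024. It starts from a restricted form of complete stable marriage with ties and incomplete lists, whose hardness is quoted from the literature. A case analysis first shows that a market with four schools and six students has no stable matching. The reduction attaches a copy of this market to each man, and a variant with six schools and seven students to each woman with a tie. The partial rule requires another unsolvable market, with eight students, and correspondingly different gadgets.

Our only gadget is one school with three students. It is analyzed once, for both rules, in Lemma~\ref{lem:school}. No unsolvable market has to be built beforehand, and no hardness result about matchings is used. Since we include the few lines that reduce satisfiability to the kernel problem, the only external fact we need is the NP-completeness of satisfiability.

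\paragraph{Further restrictions.} At no extra cost, the reduction gives hardness when every school has one seat per level and every student lists at most two schools. Under the absolute rule, it uses one family-level lottery common to all schools.

\subsection{Organization}

Section~\ref{sec:lit} reviews earlier work and the ideas we borrow. Section~\ref{sec:model} gives the definitions, Section~\ref{sec:results} states and explains the results, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Literature}\label{sec:lit}

\paragraph{Matching with families.} \citet{Dur22} study school assignment when siblings must be placed together, and \citet{Correa22} describe how the Chilean system favors joint placements. \citet{Aziz26} prove hardness results for a different model, in which families have joint preferences and initial enrollments. The model and the two theorems considered here are due to \citet{RBCT24}; see also their earlier study \citep{Bobbio23}. We also borrow a pattern from their non-existence example: a school with one seat in each of two levels, where a sibling admitted in one level lifts the other sibling over an only child. Our observation is that copies of this one school suffice for the whole reduction.

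\paragraph{Matching with couples.} For couples who rank pairs of positions, \citet{Ronn90} proved that the existence problem is NP-complete. \citet{MM10} and \citet{Csaji23} show that it stays hard under strong restrictions on preferences. In those models a couple can block jointly. Here each student blocks alone, and siblings interact only through priorities.

\paragraph{Kernels and Boolean networks.} The NP-completeness of the kernel problem is due to \citet{Chvatal73}; see also \citet{GJ79}. It is well known that stable matchings are the kernels of an associated digraph \citep{Maffray92}, and \citet{CK26} give a recent treatment for hypergraphs. We go the other way, from an arbitrary digraph to a market. The view of stable matchings as fixed points of a network of Boolean gates, and the importance of limited fan-out in such networks, come from \citet{MS92}, \citet{Feder92} and \citet{Sub94}. That view guides our construction, although we use none of their theorems.

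\section{Model}\label{sec:model}

We recall the model of \citet{RBCT24}, in the version where contingent priorities must be honored (their \emph{hard} priorities).

\paragraph{Students and schools.} A finite set $\students$ of students is partitioned into \emph{families}, and distinct members of a family are \emph{siblings}. Student $s$ belongs to a level $\ell(s)$. Each school $c$ in a finite set $\schools$ has $q_c^\ell$ seats in level $\ell$.

\paragraph{Preferences.} Student $s$ has a strict order $\succ_s$ on $\schools\cup\{\emptyset\}$, where $\emptyset$ means being unassigned. We say that $s$ \emph{lists} $c$ if $c\succ_s\emptyset$.

\paragraph{Priorities.} Each school $c$ sorts the students into ordered groups and gives them distinct tie-breakers. Its \emph{initial order} $\succ_c$ compares students first by group and then by tie-breaker. Tie-breakers are at the \emph{family level} if, at each school, the members of every family are consecutive in the tie-breaking order. \emph{Individual} tie-breakers have no such constraint. Tie-breakers may differ across schools; if they do not, we speak of a \emph{single lottery}.

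\paragraph{Matching.} A matching $\mu$ gives each student $s$ either a listed school or $\emptyset$, written $\mu(s)$, and respects all capacities $q_c^\ell$. The set of students assigned to $c$ is $\mu(c)$. We say that $s$ \emph{demands} $c$ if $c\succeq_s\mu(s)$. Thus students demand only schools they list, and they always demand their first choice.

\subsection{Contingent Priorities}

Fix a matching $\mu$ and a school $c$.

\begin{definition}[Provider]\label{def:provider}
A student $s$ is a \emph{provider} at $c$ if (i) $\mu(s)=c$, (ii) a sibling of $s$ demands $c$, and (iii) fewer than $q_c^{\ell(s)}$ students of level $\ell(s)$ both demand $c$ and precede $s$ in $\succ_c$. Among a family's providers at $c$, the one with the best tie-breaker is its \emph{effective} provider.
\end{definition}

Each of the following rules turns $\succ_c$ into a \emph{contingent order} $\succ_c^\mu$.

\begin{definition}[Absolute Priority]\label{def:absolute}
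A student is \emph{favored} at $c$ if they have a sibling who is an effective provider at $c$, or if they are an effective provider at $c$ and have a sibling in $\mu(c)$. The last group is split in two, with its favored students ahead of the rest. Tie-breakers do not change.
\end{definition}

\begin{definition}[Partial Priority]\label{def:partial}
A student of the last group who has a sibling that is an effective provider at $c$ takes the better of their two tie-breakers. Resulting ties within a family are resolved by $\succ_c$. Groups do not change.
\end{definition}

Under either rule, $\succ_c^\mu$ equals $\succ_c$ if there is no provider at $c$.

\begin{definition}[Contingent Stability]\label{def:stable}
A matching $\mu$ is \emph{contingent stable} if, whenever $c\succ_s\mu(s)$, all seats of $c$ in level $\ell(s)$ are filled (non-wastefulness) and all their holders precede $s$ in $\succ_c^\mu$ (no justified envy).
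\end{definition}

We write \textsc{Absolute} and \textsc{Partial} for the problems of deciding whether a given market has a contingent stable matching under the respective rule.

\section{Existence and Complexity}\label{sec:results}

That stable matchings can fail to exist, and the first sentence of each theorem below, are results of \citet{RBCT24}. The smaller example and the additional restrictions come from our proof.

\begin{proposition}\label{prop:none}
There is a market with two schools, two levels and six students, in families of size at most two, that has no contingent stable matching under absolute priorities with family-level tie-breakers. The same holds for partial priorities with individual tie-breakers.
\end{proposition}

\begin{theorem}\label{thm:absolute}
\textsc{Absolute} is NP-complete, even with two levels, families of size at most two, and family-level tie-breakers. This remains true if, in addition, every school has one seat per level, every student lists at most two schools, and there is a single lottery.
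\end{theorem}

To see the idea, take a school with one seat in each of two levels that is the first choice of siblings $a,b$ and of an only child $x$. Student $a$ is alone in one level, and $x$ is initially ahead of $b$ in the other. If nobody else comes, $a$ is admitted and lifts $b$ over $x$, so $x$ is rejected. If a better-ranked student claims the seat of $a$, then $x$ is admitted and both siblings are rejected. The school thus has two outputs: a rejected sibling reports that someone came, and a rejected $x$ reports that nobody did.

We represent a vertex of a digraph by a row of such schools. Rejected siblings copy the state of the first school along the row, and rejected only children carry its negation to the out-neighbors of the vertex. Hence a row keeps its siblings exactly when the row of no in-neighbor does, which is the definition of a kernel.

The absolute rule is needed only to lift $b$ over $x$. The partial rule does this too when the lottery places $x$ between $a$ and $b$, which individual tie-breakers allow.

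\begin{theorem}\label{thm:partial}
\textsc{Partial} is NP-complete under individual tie-breakers, even with two levels and families of size at most two. This remains true if, in addition, every school has one seat per level and every student lists at most two schools.
\end{theorem}

Like the original statement, Theorem~\ref{thm:partial} allows tie-breakers to differ across schools.

\section{Conclusions}\label{sec:concl}

Both hardness results follow from one feature of contingent priorities: a single applicant can cost two siblings their seats and, in doing so, return a seat to a third student. This lets a school both copy and negate a signal. The proof also shows where the tie-breaking rule matters. Under partial priorities, the gadget needs an outsider ranked between two siblings. Family-level tie-breakers exclude this, in agreement with the result of \citet{RBCT24} that a stable matching always exists in that case.

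\begin{thebibliography}{99}\small

\bibitem[Aziz et al.(2026)]{Aziz26}
Aziz H, Cs\'aji G, Sun Z, Yokoo M (2026) Fairness and non-wastefulness in matching with siblings and initial enrollments: Compatibility and complexity. arXiv:2610.01041.

\bibitem[Bobbio et al.(2023)]{Bobbio23}
Bobbio F, Carvalho M, Rios I, Torrico A (2023) Stable matching with adaptive priorities. EAAMO 2023.

\bibitem[Chandrasekaran and Kalathur(2026)]{CK26}
Chandrasekaran K, Kalathur K (2026) Polynomial-time stable matching in network hypergraphs. arXiv:2608.24728.

\bibitem[Chv\'atal(1973)]{Chvatal73}
Chv\'atal V (1973) On the computational complexity of finding a kernel. Report CRM-300, Centre de Recherches Math\'ematiques, Universit\'e de Montr\'eal.

\bibitem[Cook(1971)]{Cook71}
Cook SA (1971) The complexity of theorem-proving procedures. \emph{Proc. 3rd ACM Symposium on Theory of Computing}, 151--158.

\bibitem[Correa et al.(2022)]{Correa22}
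Correa J, et al. (2022) School choice in Chile. \emph{Operations Research} 70(2):1066--1087.

\bibitem[Cs\'aji et al.(2023)]{Csaji23}
Cs\'aji G, Manlove D, McBride I, Trimble J (2023) Couples can be tractable: New algorithms and hardness results for the Hospitals/Residents problem with Couples. arXiv:2311.00405.

\bibitem[Dur et al.(2022)]{Dur22}
Dur U, Morrill T, Phan W (2022) Family ties: School assignment with siblings. \emph{Theoretical Economics} 17(1):89--120.

\bibitem[Feder(1992)]{Feder92}
Feder T (1992) A new fixed point approach for stable networks and stable marriages. \emph{Journal of Computer and System Sciences} 45(2):233--284.

\bibitem[Gale and Shapley(1962)]{GS62}
Gale D, Shapley LS (1962) College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69(1):9--15.

\bibitem[Garey and Johnson(1979)]{GJ79}
Garey MR, Johnson DS (1979) \emph{Computers and Intractability} (Freeman, San Francisco).

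\bibitem[Maffray(1992)]{Maffray92}
Maffray F (1992) Kernels in perfect line-graphs. \emph{Journal of Combinatorial Theory, Series B} 55(1):1--8.

\bibitem[Mayr and Subramanian(1992)]{MS92}
Mayr EW, Subramanian A (1992) The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences} 44(2):302--323.

\bibitem[McDermid and Manlove(2010)]{MM10}
McDermid EJ, Manlove DF (2010) Keeping partners together: Algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization} 19(3):279--303.

\bibitem[Rios et al.(2024)]{RBCT24}
Rios I, Bobbio F, Carvalho M, Torrico A (2024) Stable matching with contingent priorities. arXiv:2409.04914.

\bibitem[Ronn(1990)]{Ronn90}
Ronn E (1990) NP-complete stable matching problems. \emph{Journal of Algorithms} 11(2):285--304.

\bibitem[Subramanian(1994)]{Sub94}
Subramanian A (1994) A new approach to stable matching problems. \emph{SIAM Journal on Computing} 23(4):671--700.

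\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:results}: Complexity}

\subsection{Proof of Theorems~\ref{thm:absolute} and~\ref{thm:partial}}

Both problems are in NP: given a matching, one can compute the providers and the contingent orders, and then test Definition~\ref{def:stable}, in polynomial time.

A \emph{kernel} of a digraph $D=(V,A)$, with loops allowed, is a set $K\subseteq V$ such that, for all $w\in V$,
\begin{equation}\label{eq:kernel}
w\notin K \iff \text{there is an arc } (v,w)\in A \text{ with } v\in K.
\end{equation}
Deciding whether a kernel exists is NP-complete \citep{Chvatal73}. For completeness, here is the standard reduction from satisfiability \citep{Cook71}, shortened by the use of loops. Take a vertex for each literal, with arcs in both directions between complementary literals. Take a vertex for each clause, with a loop and an arc from each of its literals. At the literals, \eqref{eq:kernel} says that $K$ contains exactly one of each complementary pair. At a clause, it says that the clause is outside $K$ and one of its literals is inside. So kernels correspond to satisfying assignments.

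Both theorems therefore follow from the next statement.

\begin{proposition}\label{prop:reduction}
For each of the two rules, one can build from a digraph $D$, in polynomial time, a market that satisfies all restrictions of the corresponding theorem and has a contingent stable matching if and only if $D$ has a kernel.
\end{proposition}

\paragraph{Instance Construction.} The schools are the vertices and the arcs of $D$, and each has one seat in each of the levels 1 and 2. The \emph{row} of a vertex $v$ consists of $v$ followed by the arcs leaving $v$, in any fixed order. Every school lies in exactly one row. Let $c^+$ be the school after $c$ in its row.

For each school $c$ there are two siblings $a_c,b_c$ and an only child $x_c$, with the following levels and lists. The entry $c^+$ is dropped when $c$ ends its row.
\begin{center}
\begin{tabular}{cclcl}
\toprule
 & \multicolumn{2}{c}{$c$ is a vertex} & \multicolumn{2}{c}{$c$ is an arc $(v,w)$}\\
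\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Student & Level & List & Level & List\\
\midrule
$a_c$ & 1 & $c$ & 2 & $c\succ c^+$\\
$b_c$ & 2 & $c\succ c^+$ & 1 & $c$\\
$x_c$ & 2 & $c$ & 1 & $c\succ w$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{visitor} of a school is a student who lists it second. From the table:
\begin{itemize}
\item[(V1)] An arc has one visitor, the level-2 member of $\{a_p,b_p\}$, where $p$ is the preceding school in its row.
\item[(V2)] The visitors of a vertex $w$ are the students $x_{(v,w)}$ with $(v,w)\in A$.
\end{itemize}
In both cases, a visitor of $c$ is in the level of $a_c$ and has no sibling who lists $c$.

All students are in one group, and the tie-breakers are as follows.
\begin{itemize}
\item \emph{Absolute rule.} A single lottery ranks all only children first. The families $\{a_c,b_c\}$ follow one after another, row by row and in the order of each row. These tie-breakers are at the family level.
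\item \emph{Partial rule.} School $c$ ranks its visitors first, then $a_c$, $x_c$, $b_c$ in this order, and then everyone else.
\end{itemize}
Unspecified comparisons are arbitrary. In both cases,
\begin{equation}\label{eq:order}
t\succ_c a_c \ \text{ for every visitor $t$ of $c$}, \qquad\text{and}\qquad x_c\succ_c b_c.
\end{equation}
The construction takes polynomial time and meets the stated restrictions.

\paragraph{Stability at One School.} Say that a matching $\mu$ is \emph{stable at $c$} if each seat of $c$ is held by the $\succ_c^\mu$-first student of that level who demands $c$. (Such students exist, since $a_c$ and $b_c$ always demand $c$.) As there is one seat per level, $\mu$ is contingent stable if and only if it is stable at every school.

Call $c$ \emph{contested} if one of its visitors demands it. Visitors demand $c$ exactly when they are not assigned to their first choice.

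\begin{lemma}\label{lem:school}
Under either rule, a matching $\mu$ is stable at $c$ if and only if
\[
\mu(c)=
\begin{cases}
\{t,x_c\} & \text{if $c$ is contested, where $t$ is the $\succ_c$-first visitor demanding $c$,}\\
\{a_c,b_c\} & \text{if $c$ is not contested.}
\end{cases}
\]
\end{lemma}

\begin{proof}
One seat of $c$ is demanded by $a_c$ and possibly some visitors, and the other by exactly $b_c$ and $x_c$. Among these students, only $a_c$ and $b_c$ have a sibling who lists $c$. By \eqref{eq:order}, $b_c$ fails condition (iii) of Definition~\ref{def:provider}. So $a_c$ is the only possible provider at $c$.

If $c$ is contested, then by \eqref{eq:order} $a_c$ fails condition (iii) as well. Hence $\succ_c^\mu$ equals $\succ_c$, and the first students demanding the two seats are $t$ and $x_c$.

If $c$ is not contested, then $a_c$ alone demands its seat, so both sides of the equivalence require $\mu(a_c)=c$. Given this, $a_c$ is an effective provider, and $b_c\succ_c^\mu x_c$. Under the absolute rule, this is because $b_c$ is favored and $x_c$ is not. Under the partial rule, it is because $b_c$ takes the tie-breaker of $a_c$, and $a_c\succ_c x_c$. So $\mu$ is stable at $c$ exactly when $b_c$ holds the other seat.
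\end{proof}

\begin{claim}\label{claim:forward}
If $D$ has a kernel $K$, then the market has a contingent stable matching.
\end{claim}

\begin{proof}
For each school $c$ in the row of a vertex of $K$, assign $a_c$ and $b_c$ to $c$. For every other school $c$, assign $x_c$ to $c$. Nobody else will receive their first choice, so it is already determined which visitors demand which schools. By (V1), an arc in the row of $v$ is contested if and only if $v\notin K$. By (V2), a vertex $w$ is contested if and only if some arc $(v,w)$ has $v\in K$, which by \eqref{eq:kernel} means $w\notin K$. Thus the contested schools $c$ are exactly those that received $x_c$.

Give the free seat of each contested school $c$ to the $\succ_c$-first visitor demanding it, and leave all remaining students unassigned. This is a matching, because these visitors were still unassigned and no student is a visitor of two schools. By Lemma~\ref{lem:school}, it is stable at every school.
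\end{proof}

\begin{claim}\label{claim:backward}
If the market has a contingent stable matching, then its set $K$ of uncontested vertices is a kernel of $D$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:school}, each of $a_c,b_c$ misses their first choice if and only if $c$ is contested, and $x_c$ misses it if and only if $c$ is not contested. By (V1), $c^+$ is therefore contested if and only if $c$ is. Following the row of $v$, we see that an arc $(v,w)$ is uncontested if and only if $v\in K$. Hence $x_{(v,w)}$ demands $w$ if and only if $v\in K$. By (V2), $w$ is contested if and only if some arc $(v,w)$ has $v\in K$. This is \eqref{eq:kernel}.
\end{proof}

Claims~\ref{claim:forward} and~\ref{claim:backward} prove Proposition~\ref{prop:reduction}, and with it Theorems~\ref{thm:absolute} and~\ref{thm:partial}. \qed

\section{Appendix to Section~\ref{sec:results}: Existence}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
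Apply the construction to the digraph with one vertex and one loop. The market has two schools and six students. Condition \eqref{eq:kernel} reads $w\notin K\iff w\in K$, so there is no kernel. By Claim~\ref{claim:backward}, there is no contingent stable matching.
\end{proof}

\end{document}
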